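\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz,url}
\usepackage[mathscr]{eucal}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\free}{\Omega_{\text{free}}}
\newcommand{\obs}{\Omega_{\text{obs}}}
\newcommand{\vis}{\mathcal{V}}
\newcommand{\cum}{\mathscr{V}}

\title{\bf\Large Greedy Bounds for Sparse Sensor Placement\\
via a Comparison of Areas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study greedy exploration: an agent repeatedly moves to the location, among
those it has already seen, that reveals the most new volume. Ly and Tsai bounded
the volume covered in this way in terms of an exploration ratio. We give a short
proof of their bound, with the same constants and no added hypotheses. The ratio
at each step is the area of a rectangle, and these rectangles stand side by side
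under a hyperbola. Comparing the areas proves the theorem. The argument is a
continuous form of the classical pricing argument for set cover. It needs no
submodularity lemmas, no recurrence or induction, and no estimate of a power by
an exponential. The same comparison gives the bound for known environments.
\end{abstract}

\section{Introduction}

We are concerned with how much of an environment can be seen from a small number
of greedily chosen vantage points. In \emph{surveillance}, a map is available and
a sensor may be placed anywhere in free space. In \emph{exploration}, the agent
avoids collisions by moving only to locations that it has already seen. Ly and
Tsai \cite{LT} proved a guarantee for each setting. Their main result is the one
for exploration \cite[Theorem~2.4]{LT}, and our aim is to simplify its proof.

Let a domain $\Omega\subseteq\mathbb{R}^d$ consist of obstacles $\obs$ and an
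open free space $\free$ of finite volume. We write $|\cdot|$ for volume. A
vantage point $x\in\free$ sees the set
\[
\vis_x:=\{y : \text{the segment from $x$ to $y$ lies in }\free\},
\]
which is open and nonempty. For a set $A\subseteq\free$ of vantage points, the
visible region and its volume are
\[
\cum(A):=\bigcup_{x\in A}\vis_x, \qquad f(A):=|\cum(A)|.
\]
We abbreviate $f(\{x\})$ to $f(x)$. The task is to compare the volume seen from
$n$ greedy points with the volume seen from the best $k$ points.

\subsection{Related works}

Nemhauser, Wolsey and Fisher \cite{NWF} proved the $1-1/e$ guarantee for greedy
maximization of a monotone submodular function. Hochbaum and Pathria \cite{HP}
treat coverage problems in which each step attains only a fraction $\beta$ of the
best gain, and obtain $1-e^{-\beta}$. Once the region seen from the initial point
is removed, their argument applies to exploration, and it is the simplest earlier
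route to the theorem that we know. Like the proof in \cite{LT}, it derives a
recurrence for the distance to the optimum and then solves it.

Other analyses organize this computation differently. Young \cite{Young}
maintains a logarithmic invariant using $\ln x\le x-1$. Avdiukhin et al.\
\cite{AYZ} and Kulik et al.\ \cite{KSS} interpolate the greedy values and solve a
differential inequality. Chakrabarty and Cote \cite{CC} take a weighted average
of feasible solutions to a dual linear program.

For set cover, the bounds of Johnson \cite{Johnson}, Lov\'asz \cite{Lovasz} and
Chv\'atal \cite{Chvatal} have a well-known proof by pricing
\cite[Section~2.1]{Vazirani}. The cost of a step is shared among the elements it
covers, and the prices are bounded by the terms of a harmonic sum. Wolsey
\cite{Wolsey} extended the logarithmic bound to submodular covering. Feige,
Lov\'asz and Tetali \cite{FLT} draw prices as a histogram and compare areas in
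their analysis of min sum set cover.

Our proof borrows the idea of pricing, with the harmonic sum replaced by an
integral that stops at the volume actually covered. What we add is the
observation that the exploration ratio of a step is, by its definition, the area
of one bar of such a histogram.

\section{Greedy algorithm}

For a sequence $x_1,x_2,\dots$ in $\free$, let $O_l:=\{x_1,\dots,x_l\}$ and
$O_0:=\emptyset$. The \emph{gain} of a point $x$ over a set $A$, and the best
gain available anywhere, are
\[
\Delta_f(x|A):=f(A\cup\{x\})-f(A)=|\vis_x\setminus\cum(A)|,
\qquad
G(A):=\sup_{x\in\free}\Delta_f(x|A).
\]
The greedy surveillance algorithm chooses
\begin{equation}\label{eq:surv}
x_{l+1}\in\arg\max_{x\in\free}\Delta_f(x|O_l), \qquad l\ge0.
\end{equation}
The greedy exploration algorithm is given $x_1$ and chooses
\begin{equation}\label{eq:exp}
x_{l+1}\in\arg\max_{x\in\cum(O_l)}\Delta_f(x|O_l), \qquad l\ge1.
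\end{equation}
As in \cite{LT}, the theorems concern sequences that attain these maxima. Inexact
choices are covered at the end of Section~\ref{sec:unknown}.

\subsection{A bound for the known environment}

We begin with the comparison of areas shown in Figure~\ref{fig:area}. It holds
for every sequence of vantage points, greedy or not.

\begin{lemma}\label{lem:area}
Let $0\le j<n$. Suppose that $O^\ast\subseteq\free$ has at most $m$ points
outside $O_j$, and that $F:=f(O^\ast)>f(O_n)$. Then $G(O_l)>0$ for $j\le l<n$,
and
\[
\sum_{l=j}^{n-1}\frac{f(O_{l+1})-f(O_l)}{G(O_l)}
\;\le\;\int_{f(O_j)}^{f(O_n)}\frac{m\,dt}{F-t}
\;=\;m\ln\frac{F-f(O_j)}{F-f(O_n)}.
\]
\end{lemma}

\begin{proof}
Let $j\le l<n$. At most $m$ points of $O^\ast$ see anything outside $\cum(O_l)$,
and each sees a volume of at most $G(O_l)$ there. So, for
$f(O_l)\le t\le f(O_{l+1})$,
\begin{equation}\label{eq:union}
0<F-t\le|\cum(O^\ast)\setminus\cum(O_l)|\le m\,G(O_l).
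\end{equation}
Thus the rectangle with base $[f(O_l),f(O_{l+1})]$ and height $1/G(O_l)$ lies
under the graph of $m/(F-t)$. These bases tile $[f(O_j),f(O_n)]$, and the sum is
the total area of the rectangles.
\end{proof}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[x=11cm,y=0.45cm,font=\footnotesize]
  \foreach \a/\b/\h/\i in
    {0.10/0.32/2.0/1, 0.32/0.44/2.6/2, 0.44/0.62/3.3/3, 0.62/0.76/5.0/4}{
    \draw[fill=black!10] (\a,0) rectangle (\b,\h);
    \node at ({(\a+\b)/2},{\h/2}) {$\rho(O_{\i})$};
    \node[below] at (\a,0) {$f(O_{\i})$};
  }
  \node[below] at (0.76,0) {$f(O_5)$};
  \draw[->] (0,0) -- (1.06,0) node[right] {$t$};
  \draw[dashed] (1,0) node[below] {$F$} -- (1,9);
  \draw[thick,domain=0.02:0.78,samples=60] plot (\x,{2/(1-\x)});
  \node at (0.60,7.4) {$\dfrac{m}{F-t}$};
\end{tikzpicture}
\caption{Each step contributes a rectangle. Its width is the gain achieved, and
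its height is the reciprocal of the best gain available. Its area is $1$ for
surveillance, and is the ratio $\rho(O_l)$ of Section~\ref{sec:unknown} for
exploration.}
\label{fig:area}
\end{figure}

The classical bound \cite{NWF}, which is \cite[Theorem~2.3]{LT}, is the case of
rectangles with unit area. It is not needed for the exploration bound.

\begin{theorem}\label{thm:surv}
Let $k,n\ge1$, let $O_n$ be produced by \eqref{eq:surv}, and let
$O_k^\ast\subseteq\free$ be any set of at most $k$ points. Then
\[
f(O_n)\ge(1-e^{-n/k})\,f(O_k^\ast).
\]
\end{theorem}

\begin{proof}
We may assume $F:=f(O_k^\ast)>f(O_n)$. Take $j=0$ and $m=k$ in
Lemma~\ref{lem:area}. By \eqref{eq:surv}, every term of the sum is $1$, so
$n\le k\ln\frac{F}{F-f(O_n)}$. This is the claim.
\end{proof}

\subsection{A bound for the unknown environment}
\label{sec:unknown}

An exploring agent may be unable to reach the point of largest gain. Ly and Tsai
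measure this loss by
\[
\rho(A):=\frac{\sup_{x\in\cum(A)}\Delta_f(x|A)}{G(A)},
\qquad
\rho_x:=\inf\{\rho(A): x\in A\subseteq\free\},
\]
and call $\rho_x$ the \emph{exploration ratio}. We set $\rho(A):=1$ when
$G(A)=0$. This convention plays no part in the proof.

\begin{theorem}[Ly and Tsai {\cite[Theorem~2.4]{LT}}]\label{thm:exp}
Let $k,n>1$, and let $O_n$ be produced by \eqref{eq:exp} from $x_1$. Let
$O_k^\ast\subseteq\free$ be any set of at most $k$ points that contains $x_1$,
for instance an optimal one. Then
\[
f(O_n)\ge\Big[1-\exp\Big(-\frac{(n-1)\rho_{x_1}}{k-1}\Big)
\Big(1-\frac{f(x_1)}{f(O_k^\ast)}\Big)\Big]f(O_k^\ast).
\]
\end{theorem}

\begin{proof}
With $F:=f(O_k^\ast)$, the claim reads
\[
F-f(O_n)\le e^{-(n-1)\rho_{x_1}/(k-1)}\,\big(F-f(x_1)\big).
\]
Since $F\ge f(x_1)$, we may assume $F>f(O_n)$. By \eqref{eq:exp}, the numerator
of $\rho(O_l)$ is $f(O_{l+1})-f(O_l)$. So Lemma~\ref{lem:area}, with $j=1$ and
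$m=k-1$, gives
\[
(n-1)\rho_{x_1}\le\sum_{l=1}^{n-1}\rho(O_l)
\le(k-1)\ln\frac{F-f(x_1)}{F-f(O_n)}.
\]
Divide by $k-1$ and exponentiate.
\end{proof}

The set $O_k^\ast$ need not obey the collision-avoidance constraint, and the case
$\rho_{x_1}=0$ needs no separate treatment.

The greedy rule served only to identify the areas of the rectangles. If an
arbitrary sequence satisfies $\Delta_f(x_{l+1}|O_l)\ge\beta_l\,G(O_l)$ for
$1\le l<n$, the same proof gives
\[
F-f(O_n)\le\exp\Big(-\frac{\beta_1+\dots+\beta_{n-1}}{k-1}\Big)
\big(F-f(x_1)\big).
\]
This applies when the maximum in \eqref{eq:exp} is not attained, or when the gain
is only estimated, as it is by the neural network in \cite{LT}. For the exact
algorithm, it shows that $\rho_{x_1}$ may be replaced by the average of
$\rho(O_1),\dots,\rho(O_{n-1})$.

\subsection{Comparison of proofs}

The proof in \cite{LT} has five parts:
\begin{enumerate}
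\item showing that $f$ is monotone and submodular;
\item bounding $\delta_l:=F-f(O_l)$ by $(k-1)G(O_l)$, through a telescoping sum
over the optimal points;
\item deriving the recurrence
$\delta_{l+1}\le\big(1-\frac{\rho_{x_1}}{k-1}\big)\delta_l$;
\item iterating the recurrence, which requires its factor to be nonnegative;
\item passing from a power to an exponential with $1-x\le e^{-x}$.
\end{enumerate}
The coverage argument of \cite{HP} replaces the first two parts by a union bound
and keeps the last three. We use the same union bound, in \eqref{eq:union}, and
replace the last three parts by one comparison of areas. Unlike the arguments of
\cite{Young,AYZ,KSS,CC}, this leaves no invariant to maintain, no differential
inequality to solve, and no weights to choose.

The recurrence can itself be written briefly, so the saving over \cite{HP} is in
the number of steps more than in length, and is smaller than the saving over
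\cite{LT}. The recurrence also passes through the sharper factor
$\big(1-\frac{\rho_{x_1}}{k-1}\big)^{n-1}$. That factor is not part of
Theorem~\ref{thm:exp}, and our proof bypasses it.

\section{Conclusion}

We derived the exploration bound of Ly and Tsai from a union bound and the area
under a hyperbola. Each quantity in the bound can be read from
Figure~\ref{fig:area}. There are $n-1$ rectangles, each has area at least
$\rho_{x_1}$, the first begins at $f(x_1)$, and the hyperbola has numerator $k-1$
and a pole at $f(O_k^\ast)$. The geometry of the obstacles affects the rate only
through the areas $\rho(O_l)$. A lower bound on their average, for a given class
of environments, would therefore give a coverage guarantee for that class.

\end{document}
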